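# On chemical feedback control systems without matched reaction rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear feedback designs are usually translated into chemistry with the dual-rail representation, where each gain requires two reactions with equal rates. Paulino, Foo, Kim and Bates showed that unequal rates can destabilise such a network although its linear model is stable. Here, we remove the need for matching. We represent any linear design with $n$ states and $\ell$ gains by an at most bimolecular network of $4n+\ell+6$ species, in which each gain is the rate constant of one reaction and inputs are supplied as fluxes. Under mass action kinetics, the following holds for every choice of positive rate constants. If the design is Hurwitz at the realised gains, the network is input-to-state stable from all initial conditions, up to a residual inversely proportional to the common scale of the bimolecular rates. As this scale grows, the response from rest to bounded inputs of bounded variation per unit time converges to the linear response, uniformly for all time. If the design has a pole in the open right half-plane, the network has unbounded solutions. In contrast, we give a design that is stable for all positive gains, but whose dual-rail network diverges under an arbitrarily small mismatch when the damping is light enough. We also prove a lower bound on the number of rate constants that affect the limiting small-signal response of a mass action network. Our construction attains it for designs with one gain per state.

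## 1 Introduction

Chemical reaction networks (CRNs) serve as a programming language for molecular control, since their reactions can be emulated by DNA strand displacement [1,2]. Concentrations cannot be negative, so a signed signal is normally written as the difference of two concentrations. This dual-rail representation yields CRNs for linear systems [3] and PID controllers [4], and underlies current proposals for experimental nucleic acid controllers [5].

The representation is linear only when the two reactions that realise each gain have the same rate. Paulino et al. [6] examined what depends on this assumption. With equal rates, they proved that a stable linear design gives bounded concentrations. With unequal rates, they showed that hidden nonlinear dynamics enter the loop, and found an unstable network whose input-output matrix is Hurwitz. Robustness has therefore been assessed by linearising the complete network [6,7]. This gives local guarantees, and it means that the analysis of the original design can no longer be relied upon.

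Other work addresses related questions. Functions of initial concentrations can be computed independently of the rates [8,9], and clocked networks have been proposed for discrete-time filtering with coarsely specified rates [10]. Polynomial dynamics can be translated into the positive orthant [11], and positive operators with fading memory can be approximated by bimolecular networks [12], in both cases with rate constants chosen for the target. To our knowledge, none of these results transfers the global stability of an arbitrary linear design to a CRN whose rate constants all vary independently.

Here, we give a representation with this property. One species stores the magnitude of each signal and drives each gain through a single reaction. A small autocatalytic pool stores the sign, and only decides where the products of that reaction go. Our main result, Theorem 1, shows that the linear design decides whether this network is bounded, for all positive rate constants, unless its rightmost poles lie on the imaginary axis. It also shows that a stable design is reproduced for all time when the bimolecular reactions are fast.

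Several ingredients are borrowed. Sign–magnitude coding comes from electronics. The sign pool is a recycled version of Frank's model of chiral symmetry breaking [13,14]. Selecting an output with a catalyst appears in [9], and the square-root reactions are standard [15]. Deducing stability from a large-amplitude limit follows the fluid limit method of queueing theory [16].

### 1.1 Notation and Preliminaries

We write $\|\cdot\|$ for the 1-norm, $[a]_+=\max(a,0)$, $\mathbf e_j$ for the unit vectors, $\mathbf D\{\mathbf k\}$ for the diagonal matrix with diagonal $\mathbf k$, and $\mathcal H$ for the set of Hurwitz matrices. An expression containing $\pm$ stands for two expressions. Positive constants $C$ and $c_0$ may change from line to line, and $a\asymp b$ means $c_0b\le a\le Cb$. Differential equations and inequalities hold almost everywhere.

For $y\ge0$ and $B,\beta>0$, comparison with the Riccati equation from a time $t_0$ gives

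$$
\begin{aligned}
\dot y\le B-\beta y^2&\ \Rightarrow\ y(t)\le\sqrt{B/\beta}+1/(\beta(t-t_0)),\\
\dot y\ge B-\beta y^2&\ \Rightarrow\ y(t)\ge\sqrt{B/\beta}\,\tanh\big(\sqrt{B\beta}\,(t-t_0)\big).
\end{aligned}\tag{1}
$$

Functions $\varphi_N$ *converge continuously* to $\varphi$ at $t$ if, for each $\varepsilon>0$, there is a neighbourhood of $t$ on which $\|\varphi_N-\varphi(t)\|\le\varepsilon$ for all large $N$. By Helly's theorem, applied to the monotone parts, a uniformly bounded sequence of uniformly bounded variation has a subsequence that converges continuously outside a countable set.

## 2 Representation of linear feedback systems by sign and magnitude

We write the linear design, with all its feedback loops closed, as

$$
\dot{\mathbf p}=\mathbf A(\mathbf k)\mathbf p+\mathbf v,\qquad
\mathbf A(\mathbf k)=\sum_{r=1}^{\ell}k_r\boldsymbol\nu_r\mathbf e_{j_r}^T .\tag{2}
$$

Branch $r$ reads the state $p_{j_r}$, multiplies it by a gain $k_r>0$, and distributes the result according to $\boldsymbol\nu_r\in\mathbb Z^n$. Every real matrix has this form, with one branch $\boldsymbol\nu_r=\pm\mathbf e_i$ for each nonzero entry. The input $\mathbf v=\mathbf v^+-\mathbf v^-$ is supplied by measurable, locally bounded fluxes $\mathbf v^\pm(t)\ge0$. We abbreviate

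$$
\boldsymbol\nu_rX^\pm=\sum_i\big([\nu_{ri}]_+X_i^\pm+[-\nu_{ri}]_+X_i^\mp\big).
$$

**Definition 1.** The *sign–magnitude network* of (2) contains, for each state $i$,

$$
\begin{gathered}
X_i^\pm+Y_3\to M_i+Y_3,\qquad M_i+Y_4\to Z_i+Y_4,\qquad Z_i+X_i^\pm\to2X_i^\pm,\\
X_i^++X_i^-\to\emptyset,\qquad Z_i+Y_5\to Y_5,
\end{gathered}\tag{3}
$$

and for each branch $r$, with $j=j_r$,

$$
M_j\xrightarrow{k_r}M_j+W_r,\qquad W_r+X_j^\pm\to X_j^\pm+\boldsymbol\nu_rX^\pm,\qquad W_r+Y_5\to Y_5 .\tag{4}
$$

Six species $Y_0,\dots,Y_5$ are shared by the whole circuit. With $S$ running over all $X_i^\pm,M_i,Z_i,W_r$, their reactions are

$$
\begin{gathered}
S\to S+Y_0,\qquad Y_0\to\emptyset,\qquad Y_{l-1}\to Y_{l-1}+Y_l\quad(1\le l\le4),\\
Y_0+Y_1\to Y_0+Y_1+Y_5,\qquad 2Y_l\to\emptyset\quad(1\le l\le5).
\end{gathered}\tag{5}
$$

The inputs act as $\emptyset\to X_i^\pm+Y_0$, with flux $v_i^\pm(t)$.

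**Assumption 1.** The kinetics are deterministic mass action. Each reaction in (3)–(5) has its own entry in a constant positive vector $\boldsymbol\kappa$, which includes $\mathbf k$. The rate constant is this entry for a unimolecular reaction, and $\eta>0$ times this entry for a bimolecular one. No equality or inequality between the entries is assumed.

**Definition 2.** The vector of all concentrations is $\mathbf c$. The represented signal is $p_i=\sigma_im_i$, where $\sigma_i=+1$ if $x_i^+\ge x_i^-$ and $\sigma_i=-1$ otherwise.

In (3), material circulates from the rails $X_i^\pm$ to $M_i$, then to $Z_i$, and back to whichever rail is present. We will see that almost all of it resides in $M_i$. The messenger $W_r$ is therefore produced with flux $k_r|p_j|$ for either sign of $p_j$. The two reactions that route $W_r$ need not be matched, because only one of them is active. If neither rail dominates, $Y_5$ destroys the stored material.

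**Example 1.** The PI loop of [6] has $n=5$ and $\ell=10$. Apart from inputs, its dual-rail network has 10 species and 25 reactions, including ten pairs that must be matched. Its sign–magnitude network has $4n+\ell+6=36$ species and $11n+5\ell+11=116$ reactions, with no matched pair.

## 3 Dynamics of the chemical reaction network

A trajectory $\mathbf c$ solves the network with parameter $\eta$ and inputs $\mathbf v^\pm$ exactly when $\eta\mathbf c$ solves it with parameter $1$ and inputs $\eta\mathbf v^\pm$. Fast bimolecular reactions are thus equivalent to large amplitudes. We set $\eta=1$ in this section, so that

$$
\dot x_i^\pm=u_i^\pm+(\rho_i^\pm z_i-b_i^\pm)x_i^\pm-\gamma_ix_i^+x_i^-,\tag{6a}
$$
$$
\dot m_i=b_i^+x_i^++b_i^-x_i^--a_im_i,\tag{6b}
$$
$$
\dot z_i=a_im_i-(g_i+\tau_i)z_i,\qquad g_i=\rho_i^+x_i^++\rho_i^-x_i^-,\tag{6c}
$$
$$
\dot w_r=k_rm_j-(\tilde g_r+\tilde\tau_r)w_r,\qquad \tilde g_r=\tilde\rho_r^+x_j^++\tilde\rho_r^-x_j^-,\tag{6d}
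$$
$$
\dot y_0=\Lambda+\bar v-\beta_0y_0,\quad
\dot y_l=\alpha_ly_{l-1}-\beta_ly_l^2\ \ (1\le l\le4),\quad
\dot y_5=\alpha_5y_0y_1-\beta_5y_5^2 .\tag{6e}
$$

Here $j=j_r$, and all $\rho,\tilde\rho,\gamma,\alpha,\beta$ are positive constants. Each $a_i$ is a positive constant times $y_4$. Likewise $b_i^\pm$ is proportional to $y_3$, and $\tau_i,\tilde\tau_r$ are proportional to $y_5$. The term $\Lambda$ is a positive linear combination of all $x_i^\pm,m_i,z_i,w_r$, and $\bar v=\|\mathbf v^+\|+\|\mathbf v^-\|$.

The branch fluxes are $f_r^\pm=\tilde\rho_r^\pm w_rx_j^\pm$, with sum $f_r=\tilde g_rw_r$. The inflows to the rails are

$$
u_i^\pm=v_i^\pm+\sum_r\big([\nu_{ri}]_+f_r^\pm+[-\nu_{ri}]_+f_r^\mp\big),
$$

so that

$$
\mathbf u:=\mathbf u^+-\mathbf u^-=\mathbf v+\sum_r\boldsymbol\nu_r(f_r^+-f_r^-).\tag{7}
$$

**Lemma 1.** *Let $L=\max(1,\max_r\|\boldsymbol\nu_r\|)$ and $\Sigma=\sum_i(x_i^++x_i^-+m_i+z_i)+L\sum_rw_r$. Solutions with $\mathbf c(0)\ge0$ stay non-negative, exist for all time, and satisfy*

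$$
\dot\Sigma\le C\Sigma+\bar v,\qquad \sup_{[0,T]}\|\mathbf c\|\le C_T\big(\|\mathbf c(0)\|+\sup_{[0,T]}\bar v\big).\tag{8}
$$

*The constants are uniform on compact sets of positive $\boldsymbol\kappa$.*

*Proof.* Mass action kinetics preserve non-negativity. Only the inputs and the first reaction in (4) increase $\Sigma$, which gives the first inequality. Gronwall's inequality bounds $\Sigma$, and then $y_0,\dots,y_4$ in turn. Finally, $y_5$ decreases whenever $\beta_5y_5^2>\alpha_5y_0y_1$. ∎

### 3.1 The network generates its own separation of timescales

**Definition 3.** A *scaling sequence* is a sequence of solutions on $[0,T]$, indexed by numbers $N\to\infty$, such that $\boldsymbol\kappa$ converges to a positive vector, $\|\mathbf c(0)\|+\sup\bar v=O(N)$, and $\mathbf v^\pm/N$ converges continuously to some $\hat{\mathbf v}^\pm$ at almost every time.

We suppress the index $N$ and pass to subsequences freely. By Lemma 1, $\mathbf c=O(N)$. The functions $y_0/N$ are uniformly Lipschitz, so we may assume that they converge uniformly to some $\hat y_0$. Since $e^{\beta_0t}y_0$ is nondecreasing, there is $t_*\in[0,T]$ with $\hat y_0=0$ on $[0,t_*)$ and $\hat y_0>0$ on $J=(t_*,T]$.

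Unless stated otherwise, the estimates below hold uniformly on compact subsets of $J$. To prove one on a compact set, we use the previous estimates on a slightly larger set, so that transients have time to decay. We put

$$\omega=N^{1/16}.$$

**Lemma 2.** *Let $\underline x_i=\min(x_i^+,x_i^-)$. Along a scaling sequence,*

$$
a_i\asymp\omega,\qquad b_i^\pm\asymp\omega^2,\qquad \tau_i,\tilde\tau_r\asymp\omega^{12},\qquad f_r,u_i^\pm=O(N),
$$
$$
w_r=O(\omega^4),\qquad z_i=O(\omega^5),\qquad \underline x_i=O(\omega^8),\qquad x_i^\pm=O(\omega^{15}).
$$

*Proof.* We have $y_0\asymp\omega^{16}$. Applying (1) repeatedly to (6e) shows that $y_1,\dots,y_5$ have the orders $\omega^8,\omega^4,\omega^2,\omega,\omega^{12}$. Dropping $g_i$ and $\tilde g_r$ in (6c) and (6d) then gives the bounds on $z_i$ and $w_r$.

The branch fluxes obey

$$
\dot f_r=\tilde g_r(k_rm_j-f_r)-\tilde\tau_rf_r+\dot{\tilde g}_rw_r .\tag{9}
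$$

Let $F=\max_rf_r$. By (6a), $\dot{\tilde g}_r\le C(N+F)+Cz_j\tilde g_r$, so the last term in (9) is at most $C\omega^5(N+F)$. If $F$ exceeds a sufficiently large multiple of $N$, the first term is nonpositive for a maximising $r$, and hence $\dot F\le-c_0\omega^{12}F$. Since $F=O(N^2)$ at all times, it follows that $F=O(N)$, and so $u_i^\pm=O(N)$.

Next, (6a) gives

$$
\dot{\underline x}_i\le CN+C\omega^5\underline x_i-\gamma_i\underline x_i^2\le CN-\tfrac12\gamma_i\underline x_i^2,
$$

and (1) bounds $\underline x_i$. Finally, $h=x_i^++x_i^-+z_i$ satisfies $\dot h\le C\omega^{17}-c_0\omega^2h$, so $h=O(\omega^{15})$. ∎

### 3.2 A large magnitude always has a definite sign

Fix a state and omit its index. Set $d=x^+-x^-$ and $\mu=|d|+m+z$. By Lemma 2, $\mu=m+o(N)$. Substituting $x^\sigma=|d|+\underline x$ and $x^{-\sigma}=\underline x$ in (6a)–(6c) gives

$$
\dot d=u+(\rho^\sigma z-b^\sigma)d+O(\omega^{13}),\tag{10}
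$$
$$
\dot\mu=\sigma u-\tau z+O(\omega^{13}).\tag{11}
$$

The unequal constants $\rho^\pm$ and $b^\pm$ have cancelled from the leading terms of (11). It remains to control the loss $\tau z$ and the sign $\sigma$.

**Lemma 3.** *Fix $\delta>0$ and a compact set $I\subset J$. For all large $N$, if $t\in I$ and $\mu(t)\ge\delta N$, then $|d(t)|\ge\omega^{14}$ and $\tau(t)z(t)=O(\omega^{15})$.*

*Proof.* By (11), $\dot\mu\le CN$. Hence $m\ge\delta N/2$ on $[t-2\theta,t]$, for some small $\theta>0$ independent of $N$ and $t$.

Suppose that $|d|\le2\omega^{14}$ throughout $[t-2\theta,t-\theta]$. Then (6b) gives $\dot m\le CN-c_0\delta\omega N$ on that interval, which contradicts $0\le m\le CN$. So $|d|>2\omega^{14}$ at some time in the interval.

In the band $\omega^{14}\le|d|\le2\omega^{14}$ we have $\tau\le g$, and therefore $\dot z\ge am-2gz$. In the same band, (10) gives $\frac{\mathrm d}{\mathrm dt}|d|=gz+O(N)$. Thus

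$$
\tfrac{\mathrm d}{\mathrm dt}\big(|d|+z/2\big)\ge am/2-CN>0 .
$$

Since $z=O(\omega^5)$, the value $|d|$ cannot cross the band downwards. Consequently $|d|\ge\omega^{14}$ on $[t-\theta,t]$. There $\dot z\le C\omega^{17}-c_0\omega^{14}z$, which gives $z(t)=O(\omega^3)$. ∎

### 3.3 The limiting dynamics are those of the linear design

**Proposition 1.** *Every scaling sequence has a subsequence with the following properties. There is a solution of $\dot{\hat{\mathbf p}}=\mathbf A(\mathbf k)\hat{\mathbf p}+\hat{\mathbf v}^+-\hat{\mathbf v}^-$ on $[0,T]$, with the limiting gains $\mathbf k$ and with $\|\hat{\mathbf p}(0)\|\le\limsup\Sigma(0)/N$, such that*

$$
\frac{\mathbf p}{N}\to\hat{\mathbf p},\qquad \frac1N\int_{t_1}^{t_2}(f_r^+-f_r^-)\to\int_{t_1}^{t_2}k_r\hat p_{j_r}.
$$

*All concentrations other than the $m_i$ and $y_0$ are $o(N)$. These limits are uniform for times in compact subsets of $(0,T]$.*

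*Proof.* **i) Compactness.** By Lemma 3, $\sigma$ is locally constant where $\mu\ge\delta N$, and there (11) becomes

$$
\tfrac{\mathrm d}{\mathrm dt}(\sigma\mu)=u+o(N).\tag{12}
$$

For large $N$, the function $\sigma[\mu/N-\delta]_+$ is therefore Lipschitz on a given compact interval in $J$, with a constant independent of $\delta$ and $N$. It differs from $p/N$ by at most $\delta+o(1)$. The Arzelà–Ascoli theorem and a diagonal argument give a subsequence along which $\mathbf p/N$ converges, locally uniformly on $J$, to a locally Lipschitz $\hat{\mathbf p}$.

**ii) Branch fluxes.** By (6a) and Lemma 2, $|\dot{\tilde g}_r|\le CN+C\omega^8\tilde g_r$. The last term in (9) is thus $O(\omega^{24})$. Fix $t_0\in J$ and $\varepsilon>0$, and take a neighbourhood of $t_0$ on which $m_j/N$ is within $\varepsilon$ of $|\hat p_j(t_0)|$ for large $N$.

Suppose first that $\hat p_j(t_0)=0$. Whenever $f_r\ge k_r\varepsilon N$, equation (9) gives $\dot f_r\le-c_0\varepsilon\omega^{28}+C\omega^{24}$. Hence $f_r\le k_r\varepsilon N$ after a time $o(1)$.

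Suppose next that $\hat p_j(t_0)\ne0$, and take $\varepsilon<|\hat p_j(t_0)|$. Lemma 3 gives $\tilde g_r\ge c_0\omega^{14}$. Put $e=f_r-k_rN|\hat p_j(t_0)|$. Whenever $|e|\ge2k_r\varepsilon N$, equation (9) gives $\frac{\mathrm d}{\mathrm dt}|e|\le-c_0\varepsilon\omega^{30}+C\omega^{28}$. Hence $|e|\le2k_r\varepsilon N$ after a time $o(1)$.

The flux routed by the smaller rail is $O(w_r\underline x_j)=o(N)$. In both cases, then, $(f_r^+-f_r^-)/N$ converges continuously to $k_r\hat p_j$ at $t_0$. By (7), $\mathbf u/N$ converges continuously to

$$\hat{\mathbf u}=\mathbf A(\mathbf k)\hat{\mathbf p}+\hat{\mathbf v}^+-\hat{\mathbf v}^-$$

at almost every time in $J$. Integrating (12) shows that $\dot{\hat p}_i=\hat u_i$ almost everywhere on $\{\hat p_i\ne0\}$.

**iii) Crossing zero.** We must exclude that a signal sticks at zero. Omit the index $i$, and let $t_0$ be an interior point of $J$ at which $u/N$ converges continuously, $\hat p(t_0)=0$ and $\hat u(t_0)\neq0$. The two signs are treated identically, so suppose $\hat u(t_0)>0$. Then $u\ge c_0N$ on a compact interval $U$ around $t_0$, for large $N$.

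By (10), $\dot d\ge c_0N/2$ on $U$ whenever $|d|\le1$. Thus there is $t_N\in U$, possibly an endpoint, with $d<0$ before $t_N$ and $d>0$ after it. Moreover, $d\ge1$ from time $t_N+O(1/N)$ onwards.

Before $t_N$, equation (11) gives $\dot\mu\le-c_0N/2$. After $t_N$, equation (10) gives $\frac{\mathrm d}{\mathrm dt}\log d\ge\rho^+z-b^+$. Integrating over the times with $1\le d\le CN$, and using $z=O(\omega^5)$ on the remaining interval of length $O(1/N)$, we obtain

$$
\int_{U\cap[t_N,T]}z=O(\omega^2+\log N),\qquad \int_{U\cap[t_N,T]}\tau z=O(\omega^{14})=o(N).
$$

Let $t_1$ be a limit point of the $t_N$. By (11), $|\hat p|$ is strictly decreasing on $U$ before $t_1$ and strictly increasing after it. Hence $t_0$ is an isolated zero of $\hat p$.

Isolated zeros are countable, so $\hat u=0$ almost everywhere on $\{\hat p=0\}$. The derivative of a Lipschitz function also vanishes almost everywhere on its zero set. Therefore $\dot{\hat{\mathbf p}}=\hat{\mathbf u}$ on $J$, and this solution extends continuously to $t_*$.

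**iv) The initial interval.** If $t_*=0$, the bound on $\hat{\mathbf p}(0)$ follows from $\|\mathbf p(t)\|\le\Sigma(t)\le\Sigma(0)+CNt$.

If $t_*>0$, then $y_0(t_*)=o(N)$, and (6e) gives $\int_0^{t_*}(\Sigma+\bar v)=o(N)$. So $\hat{\mathbf v}^\pm=0$ almost everywhere on $[0,t_*]$, and every interval $[0,\varepsilon]$ contains a time at which $\Sigma=o(N)$. By (8),

$$\Sigma(t)\le o(N)+CN[t-t_*]_+$$

locally uniformly on $(0,T]$. We extend $\hat{\mathbf p}$ by zero on $[0,t_*]$. The displayed bound extends the convergence of the concentrations across $t_*$. It does the same for the integrated fluxes, because (6d) implies

$$
\int_{t_1}^{t_2}f_r\le w_r(t_1)+\int_{t_1}^{t_2}k_rm_j .\tag{13}
$$

Finally, the upper bounds on $y_1,\dots,y_5$ in Lemma 2 use only $y_0=O(N)$, so they hold locally uniformly on $(0,T]$. ∎

## 4 Stability

### 4.1 The linear design decides boundedness, whatever the other rate constants

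Let $V_\infty=\sup_t\bar v(t)$. Let $V_*$ be $V_\infty$ plus the supremum, over intervals of length one, of the total variation of $(\mathbf v^+,\mathbf v^-)$. Thus $V_*$ is finite for bounded Lipschitz inputs and for bounded sequences of steps with a minimum spacing. Let $\mathbf p_{\rm lin}$ be the solution of (2) from $\mathbf p_{\rm lin}(0)=0$, with the gains $\mathbf k$ realised by the network.

**Theorem 1.** *Consider the sign–magnitude network under Assumption 1. Let $\mathcal K$ be any compact set of positive vectors $\boldsymbol\kappa$ on which $\mathbf A(\mathbf k)\in\mathcal H$.*

*i) There are $C,\lambda>0$ such that, for all $\boldsymbol\kappa\in\mathcal K$, $\eta>0$, $\mathbf c(0)\ge0$, bounded inputs and $t\ge0$,*

$$
\|\mathbf c(t)\|\le C\big(e^{-\lambda t}\|\mathbf c(0)\|+V_\infty+\eta^{-1}\big).\tag{14}
$$

*ii) For every $\varepsilon>0$ there is $C_\varepsilon$ such that, with the same uniformity,*

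$$
\|\mathbf p(t)-\mathbf p_{\rm lin}(t)\|\le\varepsilon V_*+C_\varepsilon\big(e^{-\lambda t}\|\mathbf c(0)\|+\eta^{-1}\big).\tag{15}
$$

*iii) Conversely, let $\boldsymbol\kappa$ be any positive vector for which $\mathbf A(\mathbf k)$ has an eigenvalue with positive real part. Then the unforced network has an unbounded solution for every $\eta>0$.*

*Proof.* By rescaling, we may take $\eta=1$. Compactness gives $\|e^{\mathbf A(\mathbf k)t}\|\le Ce^{-\lambda_0t}$ on $\mathcal K$, for some $\lambda_0>0$.

**i)** Consider a scaling sequence in $\mathcal K$ with $\|\mathbf c(0)\|\le N$ and $V_\infty=o(N)$. Proposition 1 and (6e) give

$$
\|\hat{\mathbf p}(t)\|\le Ce^{-\lambda_0t},\qquad \hat y_0(0)\le1,\qquad \dot{\hat y}_0\le C\|\hat{\mathbf p}\|-\beta_0\hat y_0 .
$$

We can therefore fix $T$, depending only on $\mathcal K$, so that

$$\lim\|\mathbf c(T)\|/N=\|\hat{\mathbf p}(T)\|+\hat y_0(T)\le1/4 .$$

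It follows that there is $Q$ such that

$$
N\ge\max\{\|\mathbf c(0)\|,\,Q(1+V_\infty)\}\ \Rightarrow\ \|\mathbf c(T)\|\le N/2,
$$

since counterexamples with $Q\to\infty$ would form such a sequence. Iteration gives $\|\mathbf c(qT)\|\le2^{-q}\|\mathbf c(0)\|+Q(1+V_\infty)$ for integers $q\ge0$. Lemma 1 covers the intermediate times.

**ii)** We show that, for $Q$ large enough, the error at time $t$ is at most $\varepsilon N$, where

$$N=V_*+Q\big(e^{-\lambda t}\|\mathbf c(0)\|+1\big).$$

Otherwise there are counterexamples with $Q\to\infty$, at times $t_N$. Take $T$ large, as specified below.

Suppose that $t_N\ge T$ along a subsequence. By (14), $\limsup\|\mathbf c(t_N-T)\|/N$ is bounded independently of $T$, and so is $\|\mathbf p_{\rm lin}\|/N$. By Helly's theorem, the solutions shifted from $[t_N-T,t_N]$ to $[0,T]$ contain a scaling sequence. The limits of $\mathbf p/N$ and $\mathbf p_{\rm lin}/N$ solve the same linear equation, with initial values bounded independently of $T$. Their final values differ by at most $Ce^{-\lambda_0T}$. Choosing $T$ to make this smaller than $\varepsilon$ gives a contradiction.

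Suppose instead that $t_N\le T$. Then $\mathbf c(0)=o(N)$, so both limits start from zero and coincide. Since $\|\mathbf p(t)\|\le o(N)+CNt$, the convergence is uniform on $[0,T]$. This is again a contradiction.

**iii)** Let $\boldsymbol\Pi$ be the spectral projection of $\mathbf A$ for the eigenvalues with positive real part, and let

$$\mathcal C=\{\mathbf p:\|\mathbf p-\boldsymbol\Pi\mathbf p\|\le\|\boldsymbol\Pi\mathbf p\|\}.$$

Under $e^{\mathbf At}$, the component $\boldsymbol\Pi\mathbf p$ grows exponentially and the other component at most polynomially. Fix $T\ge1$ such that $e^{\mathbf AT}$ maps $\mathcal C\setminus\{0\}$ into the interior of $\mathcal C$ and at least triples norms there.

Call a time $t$ *good* if $\mathbf p(t)\in\mathcal C$, $\|\mathbf c(t-1)\|\le K\|\mathbf p(t)\|$, and the input vanishes after $t-1$. We claim that for each large $K$ there is $N_0$ with the following property. If $t$ is good and $N=\|\mathbf p(t)\|\ge N_0$, then $t+T$ is good and $\|\mathbf p(t+T)\|\ge2N$.

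Indeed, counterexamples shifted from $[t-1,t+T]$ to $[0,T+1]$ would form a scaling sequence in which $\hat{\mathbf p}(1)$ is a unit vector in $\mathcal C$. Then $\hat{\mathbf p}(T+1)$ is interior to $\mathcal C$ and has norm at least 3. Also, $\hat{\mathbf p}$ is bounded on $[0,T+1]$ independently of $K$. By (6e), $\|\hat{\mathbf p}(T)\|+\hat y_0(T)\le K+C$ with $C$ independent of $K$. For $K\ge C$ this is less than $3K$, so the conclusions hold for large $N$. This proves the claim.

To find a first good time, take $\mathbf q\ne0$ in the range of $\boldsymbol\Pi$. Start from $\mathbf c(0)=0$, apply $\mathbf v^\pm=N[\pm(\mathbf q-t\mathbf A\mathbf q)]_+$ on $[0,1]$, and then switch the input off. The limit is $\hat{\mathbf p}=t\mathbf q$ on $[0,1]$, so $\hat{\mathbf p}(2)=e^{\mathbf A}\mathbf q$ is interior to $\mathcal C$. Hence $t=2$ is good for a suitable $K$ and arbitrarily large $N$. By the claim, the unforced solution from $\mathbf c(1)$ is unbounded. ∎

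**Remark 1.** Part i) is the counterpart of the boundedness result in [6], without its assumption of equal rates. To certify a whole box of uncertain rate constants, it suffices to check that $\mathbf A(\mathbf k)$ is Hurwitz for the $\ell$ constant gains in that box. Part iii) shows that this test is exact, apart from marginal stability. By ii), for $\mathbf c(0)=0$ and bounded $V_*$, the error tends to zero as $\eta\to\infty$, uniformly in time and over the box.

**Remark 2.** A rational Hurwitz matrix is similar to $\mathbf S/q$, where $q>0$ and $\mathbf S$ is an integer matrix with $\mathbf S+\mathbf S^T$ negative definite. This follows by approximating a Lyapunov change of coordinates with a rational one. With one branch for each column, $\mathbf A(\mathbf k)=\mathbf S\mathbf D\{\mathbf k\}$ has the Lyapunov function $\mathbf p^T\mathbf D\{\mathbf k\}\mathbf p$ for every $\mathbf k>0$. When the coordinates may be chosen freely, (14) can therefore be obtained for every positive $\boldsymbol\kappa$.

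As in [6], we have so far represented the plant in the same chemistry as the controller. An external linear plant can also be connected through fluxes, using branches with $\boldsymbol\nu_r=0$ as actuators.

**Corollary 1.** *Connect the network to a plant $\dot{\boldsymbol\xi}=\mathbf A_P\boldsymbol\xi+\mathbf B_P(\mathbf f^+-\mathbf f^-)$ whose sensor adds $[\pm\mathbf C_P\boldsymbol\xi]_+$ to the input fluxes. Suppose that the linear closed loop, obtained by replacing $f_r^+-f_r^-$ with $k_rp_{j_r}$, is Hurwitz on $\mathcal K$. Then (14) and (15) hold for $(\mathbf c,\boldsymbol\xi)$ and $(\mathbf p,\boldsymbol\xi)$, where $V_\infty$ and $V_*$ refer to the exogenous inputs.*

*Proof.* Lemma 1 remains true after adding $\|\boldsymbol\xi\|$ to $\Sigma$ and $\|\mathbf B_P\|$ to $L$. For data of size $O(N)$, (13) shows that $\boldsymbol\xi/N$ has uniformly bounded variation on $[0,T]$. By Helly's theorem, Proposition 1 applies with the sensor fluxes included in the input. Its statement on integrated fluxes shows that $(\mathbf p,\boldsymbol\xi)/N$ converges locally uniformly on $(0,T]$ to a solution of the linear closed loop. The enlarged $\Sigma$ bounds its initial value, and the sensor adds at most $C\|\hat{\boldsymbol\xi}\|$ to $\dot{\hat y}_0$. The proofs of i) and ii) now apply unchanged. ∎

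### 4.2 Some rate constants must still be tuned

In the limit $\eta\to\infty$, only the gains $\mathbf k$ affect our network. We now ask whether another network could depend on fewer rate constants.

**Definition 4.** Take any mass action network whose inputs are production fluxes and whose outputs are fixed linear combinations of reaction fluxes. Let its rate constants be independent parameters $\kappa_\alpha$ multiplied by prescribed functions of $\eta$, and fix a constant input. The network has the *small-signal limit* $\mathbf G(s;\boldsymbol\kappa)$ on an open set of parameters if $\mathbf G$ is continuously differentiable and the following holds for each such $\boldsymbol\kappa$ and each $s>0$. Equilibria exist for large $\eta$, and for any choice of them, $s$ is eventually not an eigenvalue of the linearisation and its transfer matrix at $s$ tends to $\mathbf G(s;\boldsymbol\kappa)$.

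**Proposition 2.** *i) For any small-signal limit, at least $\operatorname{rank}\partial_s\mathbf G$ of the matrices $\partial\mathbf G/\partial\kappa_\alpha$ are linearly independent.*

*ii) Let $\mathbf A(\mathbf k)=\mathbf S\mathbf D\{\mathbf k\}\in\mathcal H$, with one branch for each column of the integer matrix $\mathbf S$. Take a constant input such that $\mathbf A^{-1}\mathbf v$ has no zero entry. From $\mathbf v^+$ to $\mathbf f^+-\mathbf f^-$, the sign–magnitude network has the small-signal limit*

$$\mathbf G=(s\mathbf D\{\mathbf k\}^{-1}-\mathbf S)^{-1}.$$

*This limit depends on exactly $n=\operatorname{rank}\partial_s\mathbf G$ rate constants, so it attains the bound in i).*

*Proof.* i) We use the rescaling of species from Clarke's stoichiometric network analysis [17]. Write the network as $\dot{\mathbf c}=\boldsymbol\Gamma\boldsymbol\varphi(\mathbf c)+\mathbf B\mathbf v$, with output $\mathbf C\boldsymbol\varphi(\mathbf c)$. Multiply each rate constant by $\theta_j$ once for each occurrence of species $j$ among its reactants. In the coordinates $\theta_jc_j$, the equilibria and fluxes are unchanged. With $\boldsymbol\Phi$ the Jacobian of $\boldsymbol\varphi$ at an equilibrium, the transfer matrix becomes

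$$
\mathbf C\boldsymbol\Phi\,\big(s\mathbf D\{\boldsymbol\theta\}^{-1}-\boldsymbol\Gamma\boldsymbol\Phi\big)^{-1}\mathbf B .
$$

Changing one $\theta_j$ changes this by a matrix of rank at most one. Setting all $\theta_j=\theta$ replaces $s$ with $s/\theta$. Both properties pass to the limit $\mathbf G$. At $\boldsymbol\theta=\mathbf 1$, the derivatives $\partial\mathbf G/\partial\theta_j$ therefore have rank at most one and sum to $-s\,\partial_s\mathbf G$. Their span has a basis of rank-one matrices, so its dimension is at least $\operatorname{rank}\partial_s\mathbf G$. By the chain rule, it lies in the span of the $\partial\mathbf G/\partial\kappa_\alpha$.

Part ii) is proved in the Appendix. ∎

## 5 Analysis of an example feedback system

We finish by showing that the dual-rail representation has no analogue of Theorem 1. Consider the chain of negative feedback loops

$$
\dot{\mathbf p}=(\mathbf J-\gamma\mathbf I)\mathbf p,\qquad
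\mathbf J=\begin{bmatrix}0&2&0&0\\-1&0&1&0\\0&-1&0&1\\0&0&-2&0\end{bmatrix},\qquad\gamma>0.\tag{16}
$$

For any positive values of its ten gains, a suitable diagonal quadratic form cancels all cross terms, so the design is Hurwitz. Its sign–magnitude network thus satisfies (14) and (15) for every positive $\boldsymbol\kappa$.

The dual-rail network [3,6] represents $p_i=x_i^+-x_i^-$. It has two catalysis reactions for each nonzero entry of $\mathbf J$, degradation at rate $\gamma$, and annihilation at rate $\eta$. We mismatch only the pair

$$
X_2^\pm\xrightarrow{1\mp\delta}X_2^\pm+X_3^\mp .\tag{17}
$$

The resulting instability is a resonance between two lightly damped modes, in a loop of the type used by Fitts [18] against Aizerman's conjecture.

**Proposition 3.** *For every sufficiently small $\delta>0$ there is $\gamma>0$ such that the dual-rail network of (16), with the mismatch (17), has an unbounded unforced solution for every $\eta>0$.*

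*Proof.* The differences of the rails satisfy

$$
\dot{\mathbf p}=(\mathbf J-\gamma\mathbf I)\mathbf p+\delta\,(|p_2|+2\underline x_2)\,\mathbf e_3 .\tag{18}
$$

First omit $\gamma$ and $\underline x_2$. The function $\mathbf e_2^T(s\mathbf I-\mathbf J)^{-1}\mathbf e_3=s^2/((s^2+1)(s^2+4))$ has residues $\mathrm i/6$ at $\mathrm i$ and $-\mathrm i/3$ at $2\mathrm i$. So there are complex linear coordinates with $p_2=\operatorname{Re}(\zeta_1+\zeta_2)$ and

$$
\dot\zeta_1=\mathrm i\zeta_1+\tfrac{\mathrm i}3\delta|p_2|,\qquad
\dot\zeta_2=2\mathrm i\zeta_2-\tfrac{2\mathrm i}3\delta|p_2| .
$$

Put $\zeta_l=\chi_le^{\mathrm ilt}$ and $\psi(t)=\operatorname{Re}(\chi_1e^{\mathrm it}+\chi_2e^{2\mathrm it})$. Let $H(\chi_1,\chi_2)=\langle\psi|\psi|\rangle$, where $\langle\cdot\rangle$ is the mean over a period. In the slow time $\delta t$, the averaged equations are

$$
\chi_1'=\tfrac{\mathrm i}3\,\partial H/\partial\bar\chi_1,\qquad \chi_2'=-\tfrac{2\mathrm i}3\,\partial H/\partial\bar\chi_2 .
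$$

The function $H$ is continuously differentiable, homogeneous of degree two, and conserved. It depends only on $|\chi_1|$, $|\chi_2|$ and $\phi=\arg\chi_2-2\arg\chi_1$. Differentiation gives

$$(|\chi_1|^2)'=(|\chi_2|^2)'=\tfrac23\partial_\phi H .$$

Thus $\Delta=|\chi_1|^2-|\chi_2|^2$ is conserved as well, while $E=|\chi_1|^2+|\chi_2|^2$ obeys $E'=\frac43\partial_\phi H$.

At $|\chi_1|=|\chi_2|=1$ and $\phi=-\pi/2$, we may take $\psi=\cos t+\sin2t$. Here $\Delta=0$, and $H=0$ by the symmetry $t\mapsto\pi-t$. Also,

$$
\partial_\phi H=2\langle|\psi|\cos2t\rangle=\frac2\pi\int_{-1}^1|1+2y|(1-2y^2)\,\mathrm dy=\frac{11}{12\pi}>0 .
$$

Hence $(\Delta/E,H/E)$ are local coordinates in the plane of $(|\chi_2/\chi_1|,\phi)$ near $(1,-\pi/2)$. Within this chart, let $\mathcal C$ be the cone $|\Delta|+|H|\le\varepsilon E$. For small $\varepsilon$, its section $E=1$ is compact, and $E'\ge c_0E$ on $\mathcal C$. Since $\Delta$ and $H$ are conserved, after some slow time $T_0$ the averaged flow maps $\mathcal C$ into its interior and multiplies $E$ by at least 9.

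The quantities $E,\Delta,H,\phi$ are the same for $\zeta$ as for $\chi$, so we can regard $\mathcal C$ as a cone of vectors $\mathbf p$. First-order averaging for periodic Lipschitz vector fields has error $O(\delta)$ up to time $T=T_0/\delta$, uniformly over bounded initial data [19, Sec. 2.8]. For small $\delta$, the unaveraged flow at time $T$ therefore sends the section $E=1$ of $\mathcal C$ to a compact subset of the interior of $\mathcal C$ on which $E>4$. By continuity, this remains true when a sufficiently small $\gamma>0$ is restored.

Now fix $\eta$ and restore $\underline x_2$. Start the CRN with $\mathbf p\in\mathcal C$, $E=N^2$ and all $\underline x_i\le N$. All concentrations are $O(N)$ on $[0,T]$, and $\dot{\underline x}_i\le CN-\eta\underline x_i^2$. By (1), both $\int_0^T\underline x_2$ and $\underline x_i(T)$ are $o(N)$. Gronwall's inequality applied to (18) shows that, for large $N$, we have $\mathbf p(T)\in\mathcal C$, $E(T)\ge4N^2$ and $\underline x_i(T)\le N$. The argument can be repeated indefinitely, so the solution is unbounded. ∎

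## 6 Conclusions

The instability caused by mismatched rates belongs to the dual-rail representation, and is not an unavoidable feature of chemical feedback. When magnitude and sign are stored in different species, each gain needs only one rate-setting reaction. Apart from marginal cases, the linear design then decides global boundedness for all positive rate constants, and a stable design is reproduced for all time as the bimolecular reactions become fast. Robust boundedness can thus be checked on the original block diagram.

Several limitations remain. Our results concern deterministic mass action networks with constant rates, so they do not cover fuel depletion or the intermediate steps of strand displacement. The bound (14) allows residual activity of order $\eta^{-1}$ and does not assert convergence to an equilibrium. The constants come from compactness arguments and are not explicit. Finally, the separation of timescales generated by (5) grows only as $\eta^{1/16}$, so an experimental circuit would need to obtain most of that separation from its nominal rates. Finding a smaller network with the same guarantees is a natural next step.

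## Appendix A. The small-signal limit of the sign–magnitude network

We prove Proposition 2 ii). A continuous map of Euclidean space whose iterates eventually send each bounded set into one fixed ball has a fixed point [20]. By (14), this applies to the time-$h$ map of the network, composed with projection onto the positive orthant. The fixed points are bounded uniformly in $h$, and any limit point as $h\to0$ is an equilibrium.

After rescaling with $N=\eta$, any sequence of equilibria is a scaling sequence, by (14). Proposition 1 gives $\mathbf p/N\to-\mathbf A^{-1}\mathbf v$, so all $m_i\asymp N$. Lemma 2 and the equilibrium equations (6b), (6c), (6d) and (6a) then give, in turn,

$$
x^\sigma\asymp\omega^{15},\qquad z=O(\omega^2),\qquad w_r=O(\omega),\qquad x^{-\sigma}=O(\omega).
$$

Fix $s>0$. Let primes denote a nonzero solution of the linearised equations with time dependence $e^{st}$, normalised by

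$$\|\mathbf c'\|+\|(\mathbf f^+)'\|+\|(\mathbf f^-)'\|+\|\mathbf v'\|=N .$$

Linearising (6e) gives $y_l'=O(y_l)$. Linearising (6a) for the smaller rail gives $(x^{-\sigma})'=O(\omega^2)$, because its coefficient has order $\omega^{15}$ and the other terms are $O(\omega^{17})$. Then (6b), (6c) and (6d) give, in turn,

$$
(x^\sigma)'=O(\omega^{15}),\qquad z'=O(\omega^2),\qquad w_r'=O(\omega).
$$

Put $p_i'=\sigma_im_i'$. Substituting these bounds in the linearised equations for $w_r$ and for $x^\sigma-x^{-\sigma}+m+z$ yields

$$
(\mathbf f^+-\mathbf f^-)'=\mathbf D\{\mathbf k\}\mathbf p'+o(N),\qquad
(s\mathbf I-\mathbf A)\mathbf p'=\mathbf v'+o(N),
$$

and the perturbation of each flux routed by a smaller rail is $o(N)$.

The matrix $s\mathbf I-\mathbf A$ is invertible. If $\mathbf v'$ were $o(N)$ along a subsequence, then $\mathbf p'$, the flux perturbations and $y_0'$ would also be $o(N)$, contradicting the normalisation. Thus $\|\mathbf v'\|\asymp N$. In particular, $s$ is not an eigenvalue of the linearisation for large $N$. The two displayed equations now show that the transfer matrix tends to $\mathbf D\{\mathbf k\}(s\mathbf I-\mathbf A)^{-1}=\mathbf G$. Finally, $\partial_s\mathbf G=-\mathbf G\mathbf D\{\mathbf k\}^{-1}\mathbf G$ has rank $n$. ∎

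## References

[1] D. Soloveichik, G. Seelig, E. Winfree. DNA as a universal substrate for chemical kinetics. *PNAS* 107:5393–5398, 2010.

[2] Y.-J. Chen et al. Programmable chemical controllers made from DNA. *Nature Nanotechnology* 8:755–762, 2013.

[3] K. Oishi, E. Klavins. Biomolecular implementation of linear I/O systems. *IET Systems Biology* 5:252–260, 2011.

[4] M. Whitby et al. PID control of biochemical reaction networks. arXiv:1903.10390.

[5] N. M. G. Paulino, M. Foo, T. F. A. de Greef, J. Kim, D. G. Bates. A theoretical framework for implementable nucleic acids feedback systems. *Bioengineering* 10:466, 2023.

[6] N. M. G. Paulino, M. Foo, J. Kim, D. G. Bates. On the stability of nucleic acid feedback control systems. *Automatica* 119:109103, 2020. arXiv:1812.01481.

[7] N. M. G. Paulino, M. Foo, J. Kim, D. G. Bates. Robustness analysis of a nucleic acid controller for a dynamic biomolecular process using the structured singular value. *Journal of Process Control* 78, 2019.

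[8] H.-L. Chen, D. Doty, W. Reeves, D. Soloveichik. Rate-independent computation in continuous chemical reaction networks. arXiv:2107.13681.

[9] K. Calabrese, D. Doty, M. Latifi. Robust predicate and function computation in continuous chemical reaction networks. arXiv:2506.06590.

[10] H. Jiang, S. A. Salehi, M. D. Riedel, K. K. Parhi. Discrete-time signal processing with DNA. *ACS Synthetic Biology* 2:245–254, 2013.

[11] T. Plesa. Mapping dynamical systems into chemical reactions. arXiv:2406.03473.

[12] C. Briat. Reaction machines: universality, memory and complexity of biomolecular computation. arXiv:2612.42287.

[13] F. C. Frank. On spontaneous asymmetric synthesis. *Biochimica et Biophysica Acta* 11:459–463, 1953.

[14] Y. Saito, H. Hyuga. Complete homochirality induced by nonlinear autocatalysis and recycling. *Journal of the Physical Society of Japan* 73:33–35, 2004.

[15] H. J. Buisman, H. M. M. ten Eikelder, P. A. J. Hilbers, A. M. L. Liekens. Computing algebraic functions with biochemical reaction networks. *Artificial Life* 15:5–19, 2009.

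[16] J. G. Dai. On positive Harris recurrence of multiclass queueing networks: a unified approach via fluid limit models. *Annals of Applied Probability* 5:49–77, 1995.

[17] B. L. Clarke. Stability of complex reaction networks. *Advances in Chemical Physics* 43:1–215, 1980.

[18] R. E. Fitts. Two counterexamples to Aizerman's conjecture. *IEEE Transactions on Automatic Control* 11:553–556, 1966.

[19] J. A. Sanders, F. Verhulst, J. Murdock. *Averaging Methods in Nonlinear Dynamical Systems*, 2nd ed. Springer, 2007.

[20] F. E. Browder. On a generalization of the Schauder fixed point theorem. *Duke Mathematical Journal* 26:291–303, 1959.
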